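# Self-Directed Learning of Convex Clusters with a Number of Mistakes Independent of the Graph Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study self-directed classification of the vertices of a graph whose classes are geodesically convex. Previous algorithms make a number of mistakes that grows with the logarithm of the number $n$ of vertices, even for two classes on a planar graph. We show that this dependence on $n$ can be removed, for any number of classes and in polynomial time. For two classes, we give a deterministic algorithm that makes at most $h(G)$ mistakes, where $h(G)$ is the Hadwiger number of the graph. This bound is attained by cliques, and it improves the bound $3(h(G)+1)^4\ln n$ of Sokolov et al. (2025). For $k$ classes, each inducing a subgraph of Hadwiger number at most $h$, we give a deterministic algorithm that makes $O(k^9h\sqrt{\log h})$ mistakes. Both algorithms separate clusters by comparing distances to the endpoints of a cut edge, and both analyses build a dense minor out of the vertices where the comparison is a tie. We also show that $\Omega(kh)$ mistakes are necessary, and that with arbitrary edge lengths $\Omega(\log n)$ mistakes are necessary already for two classes and treewidth two.

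## 1 Introduction

We study node classification in the self-directed model of Goldman and Sloan (1994). The learner is given a graph $G$ on $n$ vertices, each with a hidden label in $[k]$. At every trial it selects a new vertex, predicts its label, and is told the true one. The goal is to go through all vertices with few mistakes. Following Sokolov et al. (2025), we assume that the classes, or *clusters*, are geodesically convex: no shortest path leaves a cluster and later returns to it.

Sokolov et al. relate this problem to the Hadwiger number $h(G)$, the order of the largest clique minor of $G$. For $k=2$ they give a polynomial-time algorithm with $3(h(G)+1)^4\ln n$ mistakes. They observe that Halving makes $O(h(G)\ln n)$ mistakes, and leave open whether an efficient algorithm can match it. Their multiclass bound is also logarithmic in $n$, whereas their worst-case lower bound is $\Omega(h(G))$. Thus, even for two clusters on a planar graph, it was not known whether the number of mistakes must grow with the graph.

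Our starting point is the *cluster separator* that Bressan et al. (2021) designed for exact cluster recovery with oracle queries. Given one edge $vw$ with $v\in C_i$ and $w\in C_j$, a vertex closer to $v$ cannot be in $C_j$, and a vertex closer to $w$ cannot be in $C_i$. So a single cut edge tells the two clusters apart everywhere, except at the vertices equidistant from $v$ and $w$. Bressan et al. dispose of these *ties* through margin assumptions. We have no margin, and ties can survive the discovery of any number of cut edges (Section 3.1). We show, however, that ties have structure. A shortest path from a tied vertex to the cut edge splits in a canonical way into two pieces. If the learner chooses its predictions well, the pieces generated by its mistakes assemble into a dense minor.

### Our contributions

Our first result (Theorem 3) is a deterministic polynomial-time algorithm that learns two convex clusters with at most $h(G)$ mistakes. No smaller function of $h(G)$ is possible. On planar graphs, the bound goes from $O(\log n)$ to $4$.

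Our main result (Theorem 9) covers any number of clusters. We give a deterministic algorithm, running in time polynomial in $n$ and $k$, that makes $O(k^9h\sqrt{\log h})$ mistakes whenever every *cluster* induces a subgraph of Hadwiger number at most $h$. The graph itself may have arbitrarily large clique minors. The algorithm needs neither the value of $h$ nor seed vertices. It never looks for a convex clustering consistent with the data, which is NP-hard, and uses a semidefinite relaxation instead. As a by-product, for fixed $k$ all partitions of a planar graph into $k$ convex sets can be listed in polynomial time (Corollary 14).

Finally, we prove two lower bounds. The first is $(k-1)(h-1)$ (Theorem 15). Hence our dependence on $h$ is optimal up to a factor $\sqrt{\log h}$, while the right exponent of $k$ remains open. The second shows that excluding a minor is not enough by itself: if edges have arbitrary lengths, two convex clusters in a graph of treewidth two can force $\Omega(\log n)$ mistakes (Theorem 16).

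## 2 Related work

Optimal self-directed mistake bounds were characterized by Ben-David et al. (1997) and, for many classes, by Devulapalli and Hanneke (2024). The corresponding learners need the version space, whose emptiness is NP-hard to decide already for two convex clusters (Seiffarth et al., 2023). The work closest to ours is Sokolov et al. (2025). Besides the results above, they obtain bounds free of $n$ in two special cases: $2$ mistakes for two clusters in a bipartite graph, and $3k$ mistakes on grids. Their general algorithm also tolerates some mislabeled vertices, which ours do not.

Convex clusters have been studied in the query model (Bressan et al., 2021; Thiessen and Gärtner, 2021) and in the online model (Thiessen and Gärtner, 2022). In both, a path already forces a cost of $\Omega(\log n)$.

Splitting a graph by the distances to the ends of an edge goes back to Djoković (1973). Grippo et al. (2016) use one cut edge per pair of adjacent clusters to list the convex $k$-partitions of a bipartite graph, where ties do not occur. Glantz and Meyerhenke (2017) list the convex bipartitions of a planar graph. In general graphs, the existence of a convex $k$-partition is NP-complete for every fixed $k\ge2$ (Artigas et al., 2011).

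We borrow several other tools. The inference rule of Section 4.3 is the shadow closure of Chepoi (2024). Two-literal constraints on the vertices that it leaves undecided were used by Chepoi (2024), Bressan et al. (2025) and Nair (2026) to solve separation problems, and our digraph is the implication graph of Aspvall et al. (1979) for such constraints. The link between convexity and clique minors is due to Duchet and Meyniel (1983). Bounding mistakes through the pattern in which successive consistent hypotheses err on later points is also the approach of Assos et al. (2023) to online learning.

## 3 Preliminaries and notation

The graph $G=(V,E)$ is simple and connected, with $|V|=n$. All edges have length one, except in Theorem 16. We write $d$ for the distance in $G$, and $I(x,y)$ for the set of vertices on shortest paths between $x$ and $y$. A set $A$ is *convex* if $I(x,y)\subseteq A$ for all $x,y\in A$, and $\operatorname{conv}(A)$ is the smallest convex superset of $A$.

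A graph $H$ is a *minor* of $G$ if there are disjoint nonempty connected sets $S_a\subseteq V$, one for each $a\in V(H)$, such that some edge of $G$ joins $S_a$ and $S_b$ whenever $ab\in E(H)$.

**Definition 1.** A *convex $k$-clustering* of $G$ is a partition $(C_1,\dots,C_k)$ of $V$ into convex sets, some of which may be empty. The vertices of $C_i$ have *label* $i$.

A vertex is *revealed* once the learner has selected it and seen its label. We denote by $s_i$ the first revealed vertex with label $i$.

For an edge $vw$, let $W(v,w)=\{x: d(x,v)<d(x,w)\}$. A vertex $x$ is *tied* for $vw$ if $d(x,v)=d(x,w)$. A *cut edge* is an edge whose ends have different labels. The next lemma is the part of the separator of Bressan et al. (2021) that needs no margin.

**Lemma 2.** Let $vw$ be an edge, and let $A$ be a convex set with $v\in A$ and $w\notin A$. Then $A\cap W(w,v)=\emptyset$.

*Proof.* If $x\in W(w,v)$, then $d(x,v)=d(x,w)+1$, so $w\in I(x,v)$. Hence $x\notin A$. ∎

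### 3.1 Why ties matter

Take two paths $a_1\dots a_m$ and $p_0\dots p_m$. For each $r\in[m]$, add a vertex $b_r$ adjacent to $p_{r-1}$ and $p_r$, and a vertex $x_r$ adjacent to $a_r$ and $b_r$. The resulting graph is planar. Let $C_1$ consist of all $a_r$ and $x_r$, and let $C_2$ be the rest.

For any two cut edges, the distances between their ends within $C_1$ and within $C_2$ differ by one, while a detour through the other cluster costs two cut edges. So the clustering is convex. For the same reason, it stays convex if any one $x_r$ is moved to $C_2$. Thus $m$ label queries are needed to identify it. Moreover, a self-directed learner that grows $C_2$ outwards, skipping only the vertices it has ruled out, errs on every $x_r$.

**Paper organization.** Section 4 develops the basic tools and the algorithm for two clusters. Section 5 treats $k$ clusters. Section 6 discusses running times, and Section 7 states the lower bounds.

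## 4 Learning two convex clusters

In this section we construct an algorithm, LearnTwo, with the following guarantee.

**Theorem 3.** On any convex $2$-clustering of $G$, LearnTwo runs in deterministic polynomial time and makes at most $h(G)$ mistakes.

The running time is discussed in Section 6. The tools of Sections 4.1 and 4.2 hold for every $k$.

### 4.1 Probes and compatibility

We want each mistake to produce a cut edge. To test whether $z$ has label $i$, we therefore approach $z$ from $s_i$.

> **Algorithm 1: Probe$(z,i)$**
> 1. Walk along a shortest path from $s_i$ to $z$, selecting each unrevealed vertex and predicting $i$ for it.
> 2. On meeting a vertex $w$ with label $j\ne i$, stop and return $(v,w)$, where $v$ is the predecessor of $w$.

If step 2 occurs, the probe *fails with type* $(i,j)$. Otherwise it *succeeds*.

**Observation 4.** A successful probe makes no mistakes and leaves $z$ revealed. A probe that fails with type $(i,j)$ makes at most one mistake. It returns an edge with revealed ends $v\in C_i$ and $w\in C_j\cap I(s_i,z)$.

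Let $L$ be the set of labels revealed so far. A *state* is a family of convex sets $(K_i)_{i\in L}$ with $s_i\in K_i\subseteq C_i$.

**Definition 5.** In a given state, $x$ and $y$ are *$i$-compatible*, written $x\sim_i y$, if $\operatorname{conv}(K_i\cup\{x,y\})$ is disjoint from $K_j$ for all $j\in L\setminus\{i\}$. A vertex $x$ is *$i$-admissible* if $x\sim_i x$.

Since $C_i$ is convex, $x\sim_i y$ holds for all $x,y\in C_i$.

### 4.2 Splitting a shortest path at a tie

**Lemma 6.** Let $x$ be tied for the edge $vw$, and let $\pi$ be a shortest path from $x$ to $w$. Then the vertices of $\pi$ split into a nonempty prefix contained in $I(x,v)\cap I(x,w)$ and a nonempty suffix contained in $W(w,v)$.

*Proof.* Let $\varphi(y)=d(y,v)-d(y,w)$. Each step of $\pi$ decreases $d(\cdot,w)$ by exactly one and $d(\cdot,v)$ by at most one. So $\varphi$ is nondecreasing along $\pi$, from $\varphi(x)=0$ to $\varphi(w)=1$. The vertices with $\varphi=1$ form a suffix contained in $W(w,v)$. Every other vertex $y$ of $\pi$ has $\varphi(y)=0$, so
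$$d(x,y)+d(y,v)=d(x,y)+d(y,w)=d(x,w)=d(x,v).$$
Hence $y\in I(x,v)$. ∎

We call the prefix the *head* of $\pi$ and the suffix its *tail*. Both are connected, and an edge joins them.

### 4.3 Choosing the next probe

Let $k=2$, and suppose both labels have been revealed. The algorithm maintains a state $(K_1,K_2)$ that only grows. A vertex outside $K_1\cup K_2$ is *open*.

The routine Close first adds the revealed vertices to their respective sets and takes convex hulls. Then, as long as some open $x$ is not $i$-admissible for some $i$, it replaces $K_{3-i}$ with $\operatorname{conv}(K_{3-i}\cup\{x\})$. This preserves $K_i\subseteq C_i$ for both $i$. When Close ends, every open vertex is admissible for both labels. Applying Lemma 2 to $\operatorname{conv}(K_1\cup\{x\})$ and to $\operatorname{conv}(K_2\cup\{x\})$, we get that
$$\text{every open vertex } x \text{ is tied for every edge between } K_1 \text{ and } K_2. \tag{1}$$

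The *implication digraph* has a node $(x,i)$ for each open $x$ and each $i\in\{1,2\}$. It has an arc $(x,i)\to(y,3-i)$ whenever $x\not\sim_i y$.

> **Algorithm 2: LearnTwo$(G)$**
> 1. Reveal any vertex, and name its label $1$.
> 2. Call Probe$(z,1)$ on unrevealed vertices $z$ until a probe fails. If none fails, stop.
> 3. Let $(v_0,w_0)$ be the edge returned. Run Close, starting from empty sets.
> 4. While some vertex is open: choose $(z,i)$ in a strongly connected component of the implication digraph that has no outgoing arcs, call Probe$(z,i)$, and run Close.
> 5. Predict $i$ on each unrevealed vertex of $K_i$, for $i=1,2$.

The choice made in step 4 has the following effect.

**Lemma 7.** Suppose that Probe$(z,i)$ fails in step 4. After the subsequent call to Close, $z$ is not open. Every vertex $y$ that is still open satisfied $z\sim_i y$ before the probe.

*Proof.* Let $(K_1,K_2)$ be the state before the probe and $(K_1',K_2')$ the state after Close. Arcs and compatibility refer to the former. Call a node $(x,c)$ *settled* if $x\in K'_c$. If $\operatorname{conv}(K'_c\cup\{x\})$ meets $K'_{3-c}$, then $x$ is neither open nor in $C_c$, so $(x,3-c)$ is settled. By Observation 4, this shows that $(z,3-i)$ is settled.

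Suppose $(x,c)$ is settled and $(x,c)\to(x',3-c)$ is an arc. Then $\operatorname{conv}(K'_c\cup\{x'\})$ contains $\operatorname{conv}(K_c\cup\{x,x'\})$, which meets $K_{3-c}$. So $(x',3-c)$ is settled. Hence all nodes reachable from $(z,3-i)$ are settled.

Now suppose $z\not\sim_i y$. Then $(z,i)\to(y,3-i)$ is an arc, and by the choice of $(z,i)$ there is a path from $(y,3-i)$ back to $(z,i)$. Since compatibility is symmetric, reversing an arc and flipping both its labels gives an arc. So there is a path from $(z,3-i)$ to $(y,i)$. Thus $(y,i)$ is settled, and $y$ is not open. ∎

### 4.4 From mistakes to a clique minor

**Lemma 8.** If LearnTwo reaches step 4, and $m$ probes fail there, then $h(G)\ge m+2$.

*Proof.* Let the failed probes be $(z_a,i_a)$ for $a=1,\dots,m$, in chronological order, and let $(v_a,w_a)$ be the edges they return. Let $(K_1^a,K_2^a)$ be the state just before probe $a$, and let $U_a$ be its set of open vertices. Put $U_{m+1}=\emptyset$ and $M_a=U_a\setminus U_{a+1}$. The sets $M_a$ are disjoint subsets of $U_1$.

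First, $w_a\in M_a$. Indeed, let $i=i_a$. The vertex $w_a$ is not in $K_i^a$ because of its label. It is not in $K_{3-i}^a$ because it lies in $\operatorname{conv}(K_i^a\cup\{z_a\})$ and $z_a$ is $i$-admissible. It is not in $U_{a+1}$ because the probe leaves it revealed.

For $0\le a<b\le m$, the vertex $w_b$ is tied for $v_aw_a$ by (1). Choose a shortest path $\pi_{ba}$ from $w_b$ to $w_a$. For each $b\geq 1$, choose also a shortest path $\pi'_b$ from $w_b$ to $v_0$. Split all these paths by Lemma 6.

*Every head starting at $w_b$ lies in $M_b$.* Such a head is contained in $I(w_b,v_a)\cap I(w_b,w_a)$ for some $a<b$, and hence in
$$\operatorname{conv}(K_1^b\cup\{w_b\})\cap\operatorname{conv}(K_2^b\cup\{w_b\}).$$
Since $w_b$ is admissible for both labels, this set avoids both $K_2^b$ and $K_1^b$. So the head lies in $U_b$. One of $v_a,w_a$ has the same label as $w_b$, so Close absorbs the head after probe $b$. Hence the head avoids $U_{b+1}$.

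*For $a\ge1$, the tail of $\pi_{ba}$ lies in $M_a$.* The tail is contained in $W(w_a,v_a)$, so it avoids $U_{a+1}$ by (1). Let $i=i_a$ and $j=3-i$. The path $\pi_{ba}$ lies in $\operatorname{conv}(K_j^b\cup\{w_b\})$, which avoids $K_i^b\supseteq K_i^a$. It also lies in $\operatorname{conv}(K_i^a\cup\{z_a,w_b\})$, since this set contains $w_a$. The latter set avoids $K_j^a$ by Lemma 7. Hence $\pi_{ba}\subseteq U_a$.

For $a=0,\dots,m$, let $S_a$ consist of $w_a$, the heads starting at $w_a$, and the tails ending at $w_a$. Let $S'$ consist of $v_0$ and the tails of the paths $\pi'_b$. All these sets are connected. They are disjoint: we have $S_a\subseteq M_a$ for $a\ge1$, while $S_0\subseteq W(w_0,v_0)$ and $S'\subseteq W(v_0,w_0)$ avoid each other and, by (1), avoid $U_1$. The edge $v_0w_0$ joins $S'$ to $S_0$. Every other pair is joined by the edge between the head and the tail of one of the chosen paths. ∎

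Steps 1 and 2 cost at most one mistake each, and step 5 costs none. So LearnTwo makes at most $m+2\le h(G)$ mistakes. If it stops in step 2, it makes at most one. This proves the mistake bound of Theorem 3.

## 5 Extension to any number of clusters

We now construct an algorithm, LearnMany, for general $k\ge2$.

**Theorem 9.** Let $(C_1,\dots,C_k)$ be a convex $k$-clustering of $G$, and let $h\ge2$ satisfy $h(G[C_j])\le h$ for all $j$. Given only $G$ and $k$, LearnMany runs in deterministic time polynomial in $n$ and $k$ and makes $O(k^9h\sqrt{\log h})$ mistakes.

Let $\delta\ge1$ be the least number such that every minor $H$ of every $G[C_j]$ satisfies $|E(H)|\le\delta|V(H)|$. A graph $H$ of Hadwiger number at most $h$ has $O(h\sqrt{\log h})\,|V(H)|$ edges (Kostochka, 1984; Thomason, 1984). So $\delta=O(h\sqrt{\log h})$. We will prove the bound $48k^9\delta+1$.

With three or more labels, excluding one label does not determine another, and Lemma 7 is no longer available. We therefore aim at a dense minor instead of a complete one. The algorithm works in *rounds*. At the start of each round it sets $K_i$ to the convex hull of the revealed vertices with label $i$. This state, and with it each relation $\sim_i$, stays fixed throughout the round.

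### 5.1 Failed probes form a minor

**Lemma 10.** Let Probe$(z_1,i),\dots,$ Probe$(z_m,i)$ be made in distinct rounds, in this order, and suppose all of them fail with the same type $(i,j)$. Suppose that the labels $i$ and $j$ were revealed before the first of these rounds, and that each $z_a$ is $i$-admissible in its round. Let $H$ be the graph on $[m]$ in which $a<b$ are adjacent if $z_a\sim_i z_b$ in the round of probe $a$. Then $H$ is a minor of $G[C_j]$.

*Proof.* Let $(v_a,w_a)$ be the edge returned by probe $a$, and let $K^a$ be the state of its round. Define
$$N_a=\operatorname{conv}(\{w_1,\dots,w_a\})\cup W(w_a,v_a),\qquad M_a=N_a\setminus(N_1\cup\dots\cup N_{a-1}).$$
The sets $M_a$ are disjoint. We use the following fact:
$$\text{a convex set } A \text{ with } K_i^c\subseteq A \text{ and } A\cap K_j^c=\emptyset \text{ avoids } N_1,\dots,N_{c-1}. \tag{2}$$
Indeed, let $a<c$. The hull of $w_1,\dots,w_a$ is contained in $K_j^c$. Moreover $v_a\in A$ and $w_a\notin A$, so $A$ avoids $W(w_a,v_a)$ by Lemma 2.

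Let $A_b=\operatorname{conv}(K_i^b\cup\{z_b\})$. By admissibility, (2) applies to $A_b$ with $c=b$. Since $w_b\in I(s_i,z_b)\subseteq A_b$, we get $w_b\in M_b$.

Now let $a<b$ be adjacent in $H$. We have $w_b\notin W(w_a,v_a)$ because $w_b\notin N_a$. We have $w_b\notin W(v_a,w_a)$ by Lemma 2 applied to $C_j$. So $w_b$ is tied for $v_aw_a$. Choose a shortest path $\pi_{ba}$ from $w_b$ to $w_a$, which lies in $C_j$, and split it by Lemma 6.

The head is contained in $I(w_b,v_a)\subseteq A_b$ and in $I(w_b,w_a)\subseteq N_b$. So it lies in $M_b$.

The tail is contained in $W(w_a,v_a)\subseteq N_a$. The set $\operatorname{conv}(K_i^a\cup\{z_a,z_b\})$ contains $w_a\in I(s_i,z_a)$ and $w_b\in I(s_i,z_b)$, and hence all of $\pi_{ba}$. By compatibility, (2) applies to this set with $c=a$. So the tail lies in $M_a$.

Let $S_a$ consist of $w_a$, the heads starting at $w_a$, and the tails ending at $w_a$. Then $S_a$ is a connected subset of $M_a\cap C_j$. For each edge $ab$ of $H$, an edge of $\pi_{ba}$ joins $S_a$ and $S_b$. ∎

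### 5.2 Guessing the labels

To make $H$ dense, the vertices that we probe with label $i$ should often be $i$-compatible with one another. The true clustering would make all of them so. The following weaker property suffices, and can be achieved efficiently.

**Lemma 11.** There is a deterministic polynomial-time routine Guess that, given a state and a set $Z\subseteq V$, either rejects or returns a map $g:Z\to L$ such that:

1. every $z\in Z$ is $g(z)$-admissible;
2. for each $i\in L$, among any $k+1$ vertices of $g^{-1}(i)$ some two are $i$-compatible.

If all labels of $Z$ are in $L$, and in particular if $Z=\emptyset$, then Guess does not reject.

The proof rounds a semidefinite program and is given in Appendix A.

### 5.3 Running a single phase

A *phase* is a sequence of rounds with the same set $L$, governed by an integer $R\ge1$. Each vertex $y$ has a counter $c_{ij}(y)\in\{0,\dots,R\}$ for every ordered pair of distinct labels. The counter records earlier failed probes of type $(i,j)$ with which $y$ was compatible.

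The idea is as follows. If a probe of type $(i,j)$ fails on a vertex whose counter $c_{ij}$ is full, we gain $R$ edges for the graph of Lemma 10. If this does not happen during a round, then a few failed probes raise some counter of every remaining vertex. Neither event can occur too often.

> **Algorithm 3: Phase$(R)$**
>
> Let $L$ be the set of revealed labels and $Z$ the set of unrevealed vertices. Set $z^*:=\text{nil}$, and set all counters to $0$. Execute up to $2k^2R$ rounds, each as follows.
>
> 1. Compute the state, and remove the revealed vertices from $Z$.
> 2. While Guess rejects $Z$, remove any vertex from $Z$ and store it in $z^*$.
> 3. If $Z=\emptyset$: reveal $z^*$ unless it is nil, and return *done*.
> 4. Let $g$ be the map returned by Guess, and let $Q:=Z$.
> 5. While $Q\ne\emptyset$: choose $z\in Q$, let $i:=g(z)$, and call Probe$(z,i)$.
>    - (a) If it succeeds, remove $z$ from $Q$.
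>    - (b) If it fails with type $(i,j)$ and $j\notin L$, return *done*.
>    - (c) If it fails with type $(i,j)$, $j\in L$ and $c_{ij}(z)=R$, end the round.
>    - (d) If it fails with type $(i,j)$, $j\in L$ and $c_{ij}(z)<R$: for each $y\in Q$ with $y\sim_i z$ and $c_{ij}(y)<R$, increment $c_{ij}(y)$ and remove $y$ from $Q$.
>
> If all $2k^2R$ rounds end without returning, return *timeout*.

We call a probe *heavy* in case (c) and *light* in case (d). A light probe removes $z$ itself from $Q$, since $z$ is $i$-admissible. So every round terminates.

**Lemma 12.** In each round there are at most $k$ light probes of each type, and at most $k^3$ mistakes. If Phase returns *done*, then either it has revealed a new label or all vertices are revealed.

*Proof.* Consider two light probes of type $(i,j)$ in one round, first on $z$ and later on $z'$. The first probe did not remove $z'$ from $Q$, although $c_{ij}(z')<R$. Hence $z\not\sim_i z'$. Both vertices are in $g^{-1}(i)$, so by Lemma 11 there are at most $k$ such probes. Any mistake not due to a light probe ends the round. So the round has at most $k\cdot k(k-1)+1\le k^3$ mistakes.

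For the second claim, case (b) is immediate, so consider a return in step 3. If $z^*$ is nil, vertices have left $Z$ only after being revealed, so all vertices are revealed. Otherwise, let $Z'$ be the value of $Z$ just after $z^*$ was last set. Guess rejected $Z'\cup\{z^*\}$, so this set contains a vertex with label outside $L$. All vertices of $Z'$ were later removed in step 1. Their labels are in $L$, since case (b) never occurred. So $z^*$ has a new label. ∎

**Lemma 13.** If Phase$(R)$ returns *timeout*, then $R<8k^3\delta$.

*Proof.* Let $T=2k^2R$. Each of the $T$ rounds ends either with a heavy probe or with $Q=\emptyset$. Call the latter rounds *complete*.

Suppose there is a complete round, and take a vertex $y$ that is in $Z$ at step 4 of the last one. In each earlier complete round, $y$ left $Q$ without being revealed, so one of its counters was incremented. Hence there are at most $k(k-1)R+1\le T/2$ complete rounds. So there are at least $T/2$ heavy probes.

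Consider a heavy probe of type $(i,j)$ on a vertex $z$. A vertex leaves $Q$ as soon as one of its counters is incremented. So the $R$ increments of $c_{ij}(z)$ took place in $R$ distinct earlier rounds. Each was caused by a light probe of type $(i,j)$ on a vertex $z'$ with $z'\sim_i z$ in that round. Say that these light probes are *linked* to the heavy one. There are at least $RT/2$ linked pairs.

Lemma 10 allows only one probe per round, so we sample. Independently for each round and each type, select at most one failed probe of that round and type. Select the heavy probe, if any, with probability $1/2$, and each light probe with probability $1/(2k)$. By Lemma 12 these probabilities sum to at most one. Both probes of a linked pair are selected with probability $1/(4k)$. So some outcome retains at least $RT/(8k)$ linked pairs.

Fix this outcome and apply Lemma 10 to the selected probes of each type. We obtain at most $k(k-1)$ graphs, each with at most $T$ vertices and each a minor of some $G[C_j]$. The retained pairs are distinct edges of these graphs. Therefore
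$$\frac{RT}{8k}\le k(k-1)\,\delta\,T,$$
which gives $R<8k^3\delta$. ∎

### 5.4 The full algorithm

Since $\delta$ is unknown, we find a suitable $R$ by doubling.

> **Algorithm 4: LearnMany$(G,k)$**
> 1. Reveal any vertex, and set $R:=1$.
> 2. While some vertex is unrevealed: run Phase$(R)$, and double $R$ if it returns *timeout*.

By Lemma 13, $R<16k^3\delta$ at all times. By Lemma 12, Phase$(R)$ makes at most $2k^5R$ mistakes, and at most $k$ phases return *done*. The phases that time out use distinct powers of two, whose sum is less than the final value of $R$. Hence the number of mistakes is at most
$$1+(k+1)\cdot2k^5\cdot16k^3\delta\le1+48k^9\delta .$$
This proves the mistake bound of Theorem 9.

## 6 Bounds on the running time

Given all distances, a convex hull can be computed in polynomial time by adding intervals until the set is stable. So states and compatibility relations can be computed in polynomial time.

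In LearnTwo, each iteration of Close and each iteration of step 4 reduces the number of open vertices. For step 4, this follows from Observation 4 and Lemma 7. In LearnMany, the total number of rounds is $O(k^6\delta)$, and $\delta\le n$. Each round makes at most $n+1$ calls to Guess and at most $n$ probes. This completes the proofs of Theorems 3 and 9.

An efficient learner with few mistakes also gives an enumeration algorithm. The next statement extends the planar result of Glantz and Meyerhenke (2017) from two parts to any fixed number of parts. We make no attempt to optimize the exponent.

**Corollary 14.** For fixed $k$ and $h$, all convex $k$-clusterings of a connected graph with $h(G)\le h$ can be listed in polynomial time.

*Proof.* Let $M$ be the mistake bound of Theorem 9. A run of LearnMany, and thus the clustering, is determined by the trials at which it errs and by the true labels at those trials. There are at most $(nk+1)^M$ such descriptions. Simulate each of them up to the time bound of Theorem 9, and keep the resulting clusterings that are convex. ∎

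## 7 Lower Bounds

We show that some dependence on both $k$ and $h$ is unavoidable, and that unit edge lengths are essential. The proofs are in Appendix B.

**Theorem 15 (Dependence on $k$ and $h$).** For all $k,h\ge2$ and $n>(k-1)(h-1)$, there is an $n$-vertex graph of Hadwiger number $h$ on which every deterministic learner makes at least $(k-1)(h-1)$ mistakes for some convex $k$-clustering. For $k=2$, the clique on $h$ vertices forces $h$ mistakes.

**Theorem 16 (Necessity of unit lengths).** For every $D\ge2$ there is a graph with positive edge lengths, treewidth two and $n=2^{D+1}-1$ vertices with the following property. Every deterministic learner makes at least $\lfloor D/2\rfloor$ mistakes on some $2$-clustering that is convex with respect to the weighted shortest paths.

## Appendix A. Supplementary material for Section 5

### A.1 Proof of Lemma 11

We use the theta body $\mathrm{TH}(F)$ of a graph $F$ (Grötschel et al., 1988, Section 9.3). It is a full-dimensional convex subset of $[0,1]^{V(F)}$ with three properties:

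- it contains the indicator vector of every independent set of $F$;
- each of its points $x$ satisfies $\sum_{z\in B}x_z\le1$ for every clique $B$ of $F$;
- weak optimization over it, and hence weak separation, takes polynomial time.

If $Z=\emptyset$, Guess returns the empty map. Otherwise, for $i\in L$ let $F_i$ be the graph on the $i$-admissible vertices of $Z$ in which $y$ and $z$ are adjacent when $y\not\sim_i z$. Consider the concave program
$$\text{maximize }\ \min_{z\in Z}\sum_{i\in L}x^i_z\qquad\text{subject to }x^i\in\mathrm{TH}(F_i)\text{ for all }i\in L,$$
where $x^i_z=0$ for $z\notin V(F_i)$.

Let $\varepsilon=1/(2(k+1)^2)$. By the third property, the ellipsoid method finds in polynomial time vectors $\tilde x^i$ whose objective value is at least the optimum minus $\varepsilon$, with each $\tilde x^i$ within $\varepsilon$ in every coordinate of some $x^i\in\mathrm{TH}(F_i)$. Guess rejects if this value is below $1-\varepsilon$. Otherwise it lets $g(z)$ be a label $i$ that maximizes $\tilde x^i_z$.

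Suppose all labels of $Z$ are in $L$. Each $Z\cap C_i$ is an independent set of $F_i$, and these sets cover $Z$. So the optimum is at least $1$, and Guess does not reject.

Now suppose Guess returns $g$, and let $g(z)=i$. Then $\tilde x^i_z\ge(1-\varepsilon)/k>0$. So $z\in V(F_i)$, which is the first claim. Moreover,
$$x^i_z\ge\frac{1-\varepsilon}{k}-\varepsilon=\frac{1-(k+1)\varepsilon}{k}>\frac1{k+1}.$$
By the clique inequalities, no $k+1$ vertices of $g^{-1}(i)$ form a clique of $F_i$. This is the second claim. ∎

## Appendix B. Supplementary material for Section 7

### B.1 Proof of Theorem 15

Take $k-1$ cliques on $h$ vertices that share exactly one vertex $o$. Attach leaves to $o$ until there are $n$ vertices. Every block is a clique on at most $h$ vertices, so the Hadwiger number is $h$.

Give label $1$ to $o$ and to the added leaves. Give each other vertex of the $r$-th clique an arbitrary label in $\{1,r+1\}$. The only possible interior vertex of a shortest path is $o$, so $C_1$ is convex. Every other cluster is a clique or is empty, so it is convex too. Hence an adversary can contradict the prediction on each of these $(k-1)(h-1)$ vertices.

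In a single clique every labeling is convex, which gives the second claim. ∎

### B.2 Proof of Theorem 16

*The graph.* Take the complete binary tree of depth $D$, and let $\lambda_t=3^{-t}$. Join each vertex of depth $t-1$ to its children and to its grandchildren by edges of length $\lambda_t$. If we delete the vertices from the deepest up, each has at most two remaining neighbors, and these are adjacent. So the treewidth is two.

*The clusterings.* Fix a root-to-leaf branch $x_0,\dots,x_D$, and let $T_t$ be the vertex set of the subtree rooted at $x_t$. Label each vertex $y$ by the parity of the largest $t$ with $y\in T_t$. For $t<D$, let $y_t$ be the child of $x_t$ that is not on the branch.

The cut edges are $x_{t-1}x_t$ for $1\le t\le D$ and $x_{t-1}y_t$ for $1\le t<D$. We say that these edges have *level* $t$, and both have length $\lambda_t$. Going along tree edges, each vertex of $T_t$ is at distance less than $\sum_{r>t}3^{-r}=\lambda_t/2$ from $x_t$. So $T_t$ has diameter less than $\lambda_t$.

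*Convexity.* Suppose a cluster is not convex. Then some shortest path $\pi$ begins and ends with distinct cut edges and contains no other cut edge. Its ends $s$ and $s'$ have the same label. Orient $\pi$ from $s$ to $s'$ so that its first edge has level $t$ and its last edge has level at least $t$. The vertex $x_{t-1}$ is one of the first two vertices of $\pi$, so $s'\ne x_{t-1}$. Hence $s'\in T_t$.

If $s\in\{x_t,y_t\}$, then $s\in T_t$ and $d(s,s')<\lambda_t$. This is impossible, since the first edge of $\pi$ has length $\lambda_t$.

If $s=x_{t-1}$, then $s'\in T_{t+1}$, because all vertices of $T_t\setminus T_{t+1}$ have the other label. The second vertex of $\pi$ is outside $T_{t+1}$, and every edge entering $T_{t+1}$ has length at least $\lambda_{t+1}$. So $\pi$ has length at least $\lambda_t+\lambda_{t+1}$. But the edge $x_{t-1}x_{t+1}$, followed by the tree path to $s'$, has length less than $\lambda_t+\lambda_{t+1}/2$. This is again a contradiction.

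*The adversary.* The adversary keeps a vertex $x$, initially the root. It maintains two invariants: no proper descendant of $x$ is revealed, and all branches through $x$ agree with the answers given so far. These branches also agree on every vertex that is not a proper descendant of $x$, and the adversary answers accordingly on those vertices.

Suppose $x$ has depth $t\le D-2$ and the learner selects a proper descendant $y$ of $x$. Let $x'$ be the child of $x$ whose subtree contains $y$. The adversary has two moves:

- It moves to the other child of $x$. This gives $y$ the parity of $t$.
- It moves to a child of $x'$ whose subtree does not contain $y$. This gives $y$ the parity of $t+1$.

Both moves preserve the invariants, and one of them contradicts the prediction. Each move increases the depth by at most two. So the learner errs at least $\lfloor D/2\rfloor$ times before the depth exceeds $D-2$. At that point the adversary fixes any branch through $x$. ∎
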